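# Scaling Laws for the Optimal Peak Age of Information in Poisson–Voronoi IoT Uplinks with Persistent Retransmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal analyses of the age of information (AoI) in cellular uplinks usually replace the interferers by a Poisson process and the coupled queues by a mean field. We remove both approximations for a Poisson–Voronoi uplink with one device per cell, Rayleigh fading, no noise, Bernoulli arrivals, and first-come first-served queues that retransmit in every slot. Let $\theta$ be the decoding threshold and $\eta>2$ the path-loss exponent. Under fractional power control with any compensation factor in $[0,1]$, the smallest network-wide mean peak AoI attainable by location-dependent arrival rates is $\exp\{\Theta(\theta^{\max\{1/2,\,2/\eta\}})\}$ as $\theta\to\infty$. The law changes at $\eta=4$ because of rare rings of base stations. Under channel inversion, the mean local delay of the saturated network obeys the same law, whereas the standard Poisson approximation gives $\exp\{\Theta(\theta)\}$. At each fixed $\theta$, we find the optimal spatial tail of the peak AoI, with the exact leading constant in its exponent. If unconstrained static powers are optimized as well, the optimal mean falls to $\exp\{\theta^{1/\eta+o(1)}\}$.

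## I. Introduction

Monitoring applications in the Internet of Things (IoT) need recent information from every device. The AoI [3] and the peak AoI [4] measure how recent that information is. In a large uplink they are hard to compute. A device interferes only while it has a backlog, and its backlog depends on the interference it receives. Moreover, the positions and powers of the devices are tied together by the Voronoi tessellation.

Emara, ElSawy and Bauch [1], [2] asked how the network-wide peak AoI of such an uplink depends on the traffic and on the decoding threshold. They combine a mean-field queueing model with a Poisson approximation of the interferers, as used for the uplink meta distribution in [5], [6]. Another approximation is given in [7]. Rigorous work on interacting queues in Poisson networks has mainly bounded them by saturated and by favorable systems [8], [9]. Other rigorous results concern grids [10] or regulated deployments [11]. To our knowledge, even the growth order of the mean local delay has not been determined for the exact geometry of [1].

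This paper treats the model of [1] with its exact geometry and its exact queue interaction. A common arrival rate always makes the network-wide mean infinite, so we allow location-dependent rates and determine what the best choice achieves.

1. Under fractional power control, the logarithm of the optimal $b$-th spatial moment of the peak AoI has order $\theta^{\max\{b/2,\,2/\eta\}}$ as $\theta\to\infty$. This holds for every compensation factor in $[0,1]$. Under channel inversion it also holds for the negative moments of the saturated success probability (Theorem 1).
2. Under fractional power control and at fixed $\theta$, the smallest possible fraction of devices with mean peak AoI above $y$ is $\exp\{-(2+o(1))\log y\,\log\log y/\log(1+\theta)\}$ (Theorem 2).
3. If arbitrary static powers are also allowed, the exponent of $\theta$ becomes $1/\eta$, up to a factor $\sqrt{\log\theta}$ (Theorem 3). Thus no compensation factor is optimal at large thresholds.

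The optimizing allocations use knowledge of the geometry, and no power limit is imposed.

Several ingredients come from earlier work. The ring shape and the cost $K^{-2K}$ of a $K$-sided Voronoi cell were found by Hilhorst [12]. We use Valtr's formula [13], a Whitney decomposition, and the known link between Voronoi cells and convex hulls under inversion [14]. Saturating a subset of queues is classical [15], [16]. So are capture by power levels [17], priority scheduling [18], and ordering links by length [19]. Theorem 3 uses a matrix partition lemma of Ball [20]. Our main new tools are an exponential bound on the joint interference from all Voronoi cells and a reduction of the infinite network to finite priority systems.

We write $\mathbb P^0$ and $\mathbb E^0$ for Palm probability and expectation at a typical base station (BS), indexed by $0$, and $\|\cdot\|_p$ for the corresponding $L^p$ norm. The closed disc of radius $s$ about the origin is $B(s)$. Positive constants $c,C$ may change from line to line.

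Section II gives the model. Sections III and IV treat the geometry and the queues, respectively. Section V proves the three theorems, and Section VI concludes.

## II. System Model

### A. PHY layer parameters

The BSs $x_i$ form a Poisson process $\Phi$ in $\mathbb R^2$. By scale invariance, its intensity is taken to be one. Given $\Phi$, the devices $u_i$ are independent and uniform in the Voronoi cells. Put $r_i=|u_i-x_i|$ and $d_{ij}=|u_j-x_i|$. Nearest-BS association gives

$$t_{ij}:=r_j/d_{ij}\le1,\qquad |x_i-x_j|\le 2d_{ij}. \tag{1}$$

Device $i$ has a static power $P_i>0$, and the path loss is $r^{-\eta}$ with $\eta>2$. The relative strength of interferer $j$ at BS $i$ is $a_{ij}=P_jd_{ij}^{-\eta}/(P_ir_i^{-\eta})$. Fractional power control (FPC) with factor $\epsilon\in[0,1]$ means $P_i\propto r_i^{\eta\epsilon}$, so that

$$a_{ij}=(r_i/r_j)^{\eta(1-\epsilon)}\,t_{ij}^{\eta}. \tag{2}$$

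Channel inversion is the case $\epsilon=1$. The fading gains $h_i(n)$ and $g_{ij}(n)$ in slot $n$ are independent unit exponentials. There is no noise.

### B. MAC layer parameters

Device $i$ has an infinite first-come first-served buffer of length $X_i(n)$, with $X_i(0)=0$. It transmits whenever $X_i(n)>0$. Its oldest packet departs if

$$h_i(n)>\theta\sum_{j\ne i}a_{ij}\,g_{ij}(n)\,\mathbf 1\{X_j(n)>0\}.$$

A packet arrives at the end of slot $n$ if $A_i(n)=1$, where the $A_i(n)$ are independent Bernoulli variables with mean $\alpha_i\in(0,1]$.

A *rate allocation* is any choice of marks $\alpha_i$ that is jointly stationary with the BSs and devices. It may depend on the whole geometry and on extra randomness. A *power allocation* is defined in the same way. Both are fixed before slot $0$. The model of [1] is FPC with $\alpha_i\equiv\alpha$.

### C. Age of information

An age peak is an inter-arrival time plus a sojourn time. Let $W_i(n)\ge1$ be the sojourn time of a packet that arrives in slot $n$. The mean peak AoI of device $i$ is

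$$\Delta_i=\frac1{\alpha_i}+\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E\{W_i(n)\mid A_i(n)=1\}, \tag{3}$$

where the geometry and the allocations are held fixed. The network-wide mean peak AoI is $\mathbb E^0\Delta_0$.

We use two standard identities for nonnegative translation-covariant quantities [21]. They are Campbell's formula for a window $\mathcal W$ and the mass transport principle:

$$\mathbb E\sum_{x_i\in\mathcal W}f_i=|\mathcal W|\,\mathbb E^0f_0,\qquad \mathbb E^0\sum_jf_{0j}=\mathbb E^0\sum_if_{i0}. \tag{4}$$

## III. Macroscopic Large Scale Analysis

Define

$$\Pi_i(\theta)=\prod_{j\ne i}(1+\theta t_{ij}^\eta).$$

If $\epsilon=1$ and all devices transmit, the success probability of the typical link is $P_s=1/\Pi_0(\theta)$. Its negative moments are $M_{-b}=\mathbb E^0\Pi_0(\theta)^b$, and $M_{-1}$ is the mean local delay. The Poisson approximation in [1, Lemma 1], with no idle devices, gives

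$$\log\tilde M_{-1}=\frac2\eta\int_1^\infty y^{2/\eta-1}\,\frac\theta y\,dy=\frac{2\theta}{\eta-2}. \tag{5}$$

The refined approximation in [6, Remark 2] is also linear in $\theta$.

In the exact geometry, many strong interferers require many cells to reach into one empty region. The corresponding BSs must then be in convex position after an inversion, which is unlikely. The first lemma quantifies this at all scales at once.

**Lemma 1.** *For each $\beta\in(2,4]$ there is $C$ such that, for all $L\ge1$,*

$$\mathbb E^0\prod_{j\ne0}\big(1+(Lt_{0j})^\beta+(Lt_{0j})^4\big)\le e^{CL^2}.$$

*Proof:* See Appendix A. ∎

**Lemma 2.** *With $C$ depending only on $\eta$,*

$$\log\mathbb E^0\Pi_0(\theta)^b\le C\,4^b\,\theta^{\max\{b/2,\,2/\eta\}}\qquad(\theta\ge1,\ b>0), \tag{6}$$

$$\log\mathbb E^0\Pi_0(\theta)^b\le C\,b^2(1+\theta)^{b/2}\qquad(b\ge\max\{1,\theta\}). \tag{7}$$

*Proof:* Let $\beta=\min\{\eta,4\}$. By Lemma 1, it suffices to find a suitable $L$ with $(1+\theta t^\eta)^b\le1+(Lt)^\beta+(Lt)^4$ for all $t\in[0,1]$.

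For (6), take $L=2^b\theta^{\max\{b/4,1/\eta\}}$. If $\theta t^\eta\le1$, then

$$(1+\theta t^\eta)^b-1\le2^b(\theta^{1/\eta}t)^\eta\le(Lt)^\beta.$$

Otherwise $(1+\theta t^\eta)^b\le2^b(\theta^{1/\eta}t)^{\eta b}$. This is at most $2^b(\theta^{1/\eta}t)^4$ when $\eta b\le4$, and at most $2^b\theta^bt^4$ when $\eta b>4$. Both are at most $(Lt)^4$.

For (7), take $L=2b(1+\theta)^{b/4}$. If $t\ge1/b$, then $(1+\theta)^b\le(Lt)^4$. If $t<1/b$, then $b\theta t^\eta\le1$, so $(1+\theta t^\eta)^b-1\le2b^2t^\eta\le(Lt)^\beta$. ∎

The matching configuration is a ring of BSs whose devices all lie near its center.

**Lemma 3.** *Assume FPC. Let $\delta\in(0,1/4]$, $\nu=\big(\frac{1-\delta}{1+2\delta}\big)^\eta$, and let $K\ge2$ be an integer. With probability at least $(c\delta^3/K^2)^K$, the disc $B(2\sqrt K)$ contains a set $S$ of $K$ BSs with $a_{kj}\ge\nu$ for all distinct $k,j\in S$. The constant $c$ is absolute.*

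*Proof:* See Appendix B. ∎

## IV. Microscopic Queueing Theory Analysis

We begin with two constraints that hold for every allocation.

**Lemma 4.** *Fix the geometry, the powers and the rates.*

*(i) Let $S$ be finite and nonempty, and let $p_k=\prod_{j\in S\setminus\{k\}}(1+\theta a_{kj})^{-1}$. If $\alpha_k>p_k$ for all $k\in S$, then $\Delta_k=\infty$ for all $k\in S$. In every case,*

$$\max_{k\in S}\Delta_k\ge\min_{k\in S}\prod_{j\in S\setminus\{k\}}(1+\theta a_{kj}). \tag{8}$$

*(ii) If $\mathcal T$ is a finite set of devices $j\ne k$ with $\theta a_{kj}\ge1$, then $\Delta_k\ge\exp\{\frac12\sum_{j\in\mathcal T}\alpha_j\}$.*

*Proof:* (i) Let $Y_k(n)$ indicate the event $h_k(n)>\theta\sum_{j\in S\setminus\{k\}}a_{kj}g_{kj}(n)$, which has probability $p_k$. While all queues in $S$ are nonempty, a departure from $k$ requires $Y_k(n)=1$.

Suppose that $\alpha_k>p_k$ on $S$. The walks $Z_k(n)=\sum_{l=1}^n(A_k(l)-Y_k(l))$ are independent and have positive drift. With positive probability, every $A_k(0)$ equals one and no walk ever becomes negative. On this event, induction gives $X_k(n+1)\ge1+Z_k(n)$. Hence $\mathbb EX_k(n)\to\infty$.

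A packet that arrives in slot $n$ stays for at least $X_k(n)$ slots, and $X_k(n)$ is independent of $A_k(n)$. Thus $\Delta_k=\infty$. If instead $\alpha_k\le p_k$ for some $k$, then $\Delta_k\ge1/p_k$. This proves (8).

(ii) A device with an arrival in slot $n-1$ transmits in slot $n$. A departure from $k$ therefore requires

$$h_k(n)>\theta\sum_{j\in\mathcal T}A_j(n-1)a_{kj}g_{kj}(n).$$

These events are independent over $n$ and independent of the arrivals at $k$. Each has probability at most $\prod_{j\in\mathcal T}(1-\alpha_j/2)$. The mean sojourn time is at least the reciprocal of this product. ∎

For upper bounds, we treat weak or distant interferers as saturated and let a device wait for its strong neighbors to empty. This is only a method of analysis, and the protocol is unchanged. Strength is expressed by a strict partial order $\succ$, in one of two settings.

- **Setting F.** The powers are FPC. For a fixed $\kappa\in(1,2]$, put $j\succ k$ if $r_j<r_k/\kappa$. Let $H=\kappa/(\kappa-1)$ and $\vartheta=\theta$.
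- **Setting L.** Here $\theta\ge1$, the devices carry stationary levels $\ell_i\in\{1,\dots,N\}$, and $P_i=\theta^{\ell_i}r_i^\eta$. Put $j\succ k$ if $\ell_j>\ell_k$. Let $H=N$ and $\vartheta=\theta^N$.

Let $D_k$ be the least $D\ge0$ such that

$$\theta\sum_{j\succ k,\ |x_j-x_k|>D}a_{kj}\le1. \tag{9}$$

The *blockers* of $k$ are $\mathcal B_k=\{j\succ k:|x_j-x_k|\le D_k\}$. Let $G_i$ be the smallest set that contains $i$ and all blockers of its own members. Define

$$q_k=\prod_{j\notin\mathcal B_k\cup\{k\}}(1+\theta a_{kj})^{-1},\qquad \Gamma_k=\prod_{j\ne k,\ j\not\succ k}(1+\theta a_{kj}).$$

By (9), $1/q_k\le e\,\Gamma_k$. In Setting F, (2) gives $\Gamma_k\le\Pi_k(\kappa^\eta\theta)$. In Setting L, $\Gamma_k\le\Pi_k(\theta)$. In particular, $q_k>0$ almost surely.

**Lemma 5.** *In both settings there are stationary marks $m_k\ge1$ such that*

$$|G_i|\le m_k\ \text{ for all }k\in G_i,\qquad |\{i:k\in G_i\}|\le m_k.$$

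*For all $p\ge1$ they satisfy $\|m_0\|_p\le(2pH(1+\vartheta))^C$, where $C$ depends only on $\eta$.*

*Proof:* See Appendix C. ∎

**Lemma 6.** *In both settings, the rate allocation $\alpha_k=q_k/(2m_k)$ satisfies, for every $b>0$,*

$$\mathbb E^0\Delta_0^b\le2\cdot40^b\;\mathbb E^0\{m_0^{b+1}\Gamma_0^b\}. \tag{10}$$

*Proof:* Fix the geometry, the marks and a device $i$. Put

$$\Lambda=\max_{k\in G_i}\frac1{q_k},\qquad V(n)=\sum_{k\in G_i}\frac{X_k(n)}{q_k},\qquad \xi(n)=\sum_{k\in G_i}\frac{A_k(n)}{q_k}.$$

Lemma 5 gives $\mathbb E\xi(n)=\sum_{k\in G_i}1/(2m_k)\le1/2$. Hence also $\mathbb E\xi(n)^2\le1/4+\Lambda/2\le\Lambda$.

If $V(n)>0$, choose by a fixed rule a device $k$ that is $\succ$-maximal among the nonempty members of $G_i$. All its blockers are empty. It therefore succeeds on the event

$$h_k(n)>\theta\sum_{j\notin\mathcal B_k\cup\{k\}}a_{kj}g_{kj}(n),$$

which has conditional probability $q_k$ given the past. Let $\mu(n)$ be the indicator of this event divided by $q_k$, and let $\mu(n)=0$ if $V(n)=0$. Then

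$$0\le V(n+1)\le V(n)-\mu(n)+\xi(n).$$

Given the past, $\mu(n)$ has mean $\mathbf 1\{V(n)>0\}$ and second moment at most $\Lambda$. Squaring yields

$$\mathbb EV(n+1)^2\le\mathbb EV(n)^2-\mathbb EV(n)+2\Lambda.$$

Summing over $n$ gives $T^{-1}\sum_{n<T}\mathbb EV(n)\le2\Lambda$.

The drift of $V$ is at most $-1/2$ until it reaches zero. By optional stopping, the expected time to empty $G_i$ from slot $n+1$ is at most $2V(n+1)$. This time bounds $W_i(n)$, so

$$\mathbb E\{W_i(n)\mid A_i(n)=1\}\le2\big(\mathbb EV(n)+\tfrac12+\Lambda\big).$$

Consequently $\Delta_i\le2m_i/q_i+7\Lambda$. By mass transport and Lemma 5,

$$\mathbb E^0\max_{k\in G_0}q_k^{-b}\le\mathbb E^0\sum_{k\in G_0}q_k^{-b}\le\mathbb E^0\{m_0q_0^{-b}\}.$$

Now (10) follows from $(v+w)^b\le2^b(v^b+w^b)$, $1/q_0\le e\Gamma_0$ and $14e<40$. ∎

## V. Peak AoI Results

First consider FPC with a common rate $\alpha>0$. In Lemma 3, choose $K$ with $(1+\nu\theta)^{-(K-1)}<\alpha$. Lemma 4(i) and (4) then give $\mathbb P^0\{\Delta_0=\infty\}>0$. The exact network-wide mean is therefore infinite for all $\alpha$ and $\theta$, in line with the known absence of strict stability in static Poisson networks [8]. Location-dependent rates remove this divergence.

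**Theorem 1.** *Assume FPC with $\epsilon\in[0,1]$. Let $b>0$ and $\gamma=\max\{b/2,2/\eta\}$. Let $J_b(\theta)$ be the infimum of $\mathbb E^0\Delta_0^b$ over all rate allocations. Then $J_b(\theta)<\infty$ for all $\theta>0$. There are $c,C,\theta_0$, depending only on $\eta$ and $b$, such that*

$$c\,\theta^\gamma\le\log J_b(\theta)\le C\,\theta^\gamma\qquad(\theta\ge\theta_0).$$

*One rate allocation, independent of $b$, attains the upper bound. For $\epsilon=1$, the same two bounds hold for $\log M_{-b}$.*

*Proof:* *Upper bound.* Use Lemma 6 in Setting F with $\kappa=2$. For conjugate exponents $p,p'$, Hölder's inequality gives

$$\mathbb E^0\Delta_0^b\le2\cdot40^b\,\|m_0\|_{(b+1)p'}^{b+1}\,\big(\mathbb E^0\Pi_0(\kappa^\eta\theta)^{bp}\big)^{1/p}. \tag{11}$$

This is finite for all $\theta$ by Lemmas 2 and 5, since $\Pi_0$ increases with $\theta$.

For $\theta\ge e$, take $p=1+1/\log\theta$, so that $p'=1+\log\theta$. The factor involving $m_0$ is at most $\theta^C$. By (6), the logarithm of the last factor is at most $C\theta^{p\gamma}=Ce^\gamma\theta^\gamma$. The upper bound for $M_{-b}$ is (6) itself.

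*Lower bound from ordinary regions.* Fix any rate allocation. Put

$$\pi_0=\mathbb P^0\{1/2\le r_0\le1\}>0,\qquad s=\theta^{1/\eta}/8, \tag{12}$$

with $\theta$ so large that $s\ge2$. Let $S$ consist of the BSs in a fixed square of side $s$ whose link lengths lie in $[1/2,1]$. Within $S$ we have $d_{kj}\le2s$, so $\theta a_{kj}\ge\theta(4s)^{-\eta}\ge1$. By (4), (8) and Jensen's inequality,

$$s^2\,\mathbb E^0\Delta_0^b\ge\mathbb E\,2^{b(|S|-1)}-1\ge2^{b(\pi_0s^2-1)}-1.$$

Hence $\log J_b\ge c\theta^{2/\eta}$ for large $\theta$.

*Lower bound from rings.* Apply Lemma 3 with $\delta=1/4$, and put $g=(1+\nu\theta)^b$. For an absolute constant $c_1>0$, (4) and (8) give

$$\mathbb E^0\Delta_0^b\ge\frac1{4\pi Kg}\Big(\frac{c_1g}{K^2}\Big)^K.$$

With $K=\lfloor\sqrt{c_1g/e}\rfloor$, the right side is at least $e^K/(4\pi Kg)$. Hence $\log J_b\ge c\theta^{b/2}$ for large $\theta$.

For $\epsilon=1$, inequality (8) also holds with $\Pi_k(\theta)$ in place of $\Delta_k$. Both lower bounds therefore apply to $M_{-b}$. ∎

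For $b=1$, the exponent is $2/\eta$ when $\eta\le4$ and $1/2$ when $\eta\ge4$. Beyond $\eta=4$, faster attenuation no longer improves the exponent, because the links in a ring all have nearly the same length. Since $\gamma<1$ for $b=1$, approximation (5) overestimates even the logarithm of the mean local delay by an unbounded factor, for every $\eta>2$.

The next result holds at every fixed threshold.

**Theorem 2.** *Assume FPC with $\epsilon\in[0,1]$, and fix $\theta>0$. Let $U(y)$ be the infimum of $\mathbb P^0\{\Delta_0>y\}$ over all rate allocations. Then*

$$\lim_{y\to\infty}\frac{-\log U(y)}{\log y\,\log\log y}=\frac2{\log(1+\theta)}.$$

*For $\epsilon=1$, the same limit holds with the saturated meta distribution $\mathbb P^0\{P_s<1/y\}$ in place of $U(y)$.*

*Proof:* Fix $\delta\in(0,1/4]$. Use (11) with $\kappa=p=1+\delta$, and set

$$b=\frac{2\log\log y}{p^2\log(1+\kappa^\eta\theta)}.$$

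Lemma 5 and (7) give

$$\log\mathbb E^0\Delta_0^b=O\big(b\log b+b^2(\log y)^{1/p}\big)=o(\log y).$$

Markov's inequality then gives $\log U(y)\le-b\log y+o(\log y)$.

Conversely, apply Lemma 3 with $K=\lceil\log y/\log(1+\nu\theta)\rceil+2$. By (8), some device of the ring has $\Delta_k>y$, whatever the rates. By (4),

$$U(y)\ge\frac{(c\delta^3/K^2)^K}{4\pi K}=\exp\{-(2+o(1))K\log K\}.$$

Letting $\delta\downarrow0$ makes the two constants agree. Both arguments also apply to $\Pi_0(\theta)=1/P_s$. ∎

The compensation factor does not appear in either law. To do better, one must leave the FPC family.

**Theorem 3.** *Let $b>0$, and let $J_b^{\rm pow}(\theta)$ be the infimum of $\mathbb E^0\Delta_0^b$ over all jointly stationary rate and static power allocations, with no power constraint. There are $c,C,\theta_0$, depending only on $\eta$ and $b$, such that*

$$c\,\theta^{1/\eta}\le\log J_b^{\rm pow}(\theta)\le C\,\theta^{1/\eta}\sqrt{\log\theta}\qquad(\theta\ge\theta_0).$$

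*Proof:* *Lower bound.* Take any allocations with $J=\mathbb E^0\Delta_0^b<\infty$. With $\pi_0$ and $s\ge2$ as in (12), put $y=(2J/\pi_0)^{1/b}\ge2$. Call $i$ *good* if $r_i\in[1/2,1]$ and $\Delta_i\le y$. Good devices have intensity at least $\pi_0/2$ and rates at least $1/y$.

Let $R=s\lceil C_1y\rceil$, where $C_1$ is a constant so large that $\pi_0R^2/4\ge2y\log y$. With positive probability, a fixed square of side $R$ contains the BSs of at least $\pi_0R^2/2$ good devices. Fix such a realization and consider only these devices.

Put $w_i=\log(P_ir_i^{-\eta})$, so that $a_{kj}=e^{w_j-w_k}t_{kj}^\eta$. Note that $t_{kj}\ge1/(4R)$. Let $k$ minimize $w_k$. Every $j$ with $w_j\ge w_k+\eta\log(4R)$ has $\theta a_{kj}\ge1$. By Lemma 4(ii), there are at most $2y\log y$ such devices. Hence at least $\pi_0R^2/4$ of the values $w_j$ lie in an interval of length $\eta\log(4R)$.

Cover this interval by unit intervals, and divide the square into squares of side $s$. Some set $S$ of good devices shares one unit interval and one small square, and has

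$$|S|\ge\frac{\pi_0s^2}{4\lceil\eta\log(4R)\rceil}.$$

Within $S$ we have $\theta a_{ij}\ge\theta e^{-1}(4s)^{-\eta}\ge1$, so (8) gives $y\ge2^{|S|-1}$. Therefore

$$\theta^{2/\eta}\le C\log y\,(\log y+\log\theta).$$

For large $\theta$ this forces $\log y\ge c\theta^{1/\eta}$, and the lower bound follows.

*Upper bound.* Ball's lemma [20, Lemma 3] states the following. If a finite nonnegative matrix has zero diagonal and row sums at most one, then its indices can be split into $N$ classes so that each row has sum at most $2/N$ within its own class.

Cover the plane by a square grid with an independent uniform shift. In each grid square, apply the lemma to the matrix with off-diagonal entries $\log(1+\theta t_{ij}^\eta)/\log\Pi_i(\theta)$. Select a valid partition by a translation-covariant rule, and use its classes as the levels of Setting L.

A device $j$ of lower level than device $0$ has $\theta a_{0j}\le t_{0j}^\eta$. A device of the same level has $a_{0j}=t_{0j}^\eta$. Hence

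$$\Gamma_0\le\Pi_0(1)\,\Pi_0(\theta)^{2/N}F_0,$$

where $F_0$ is the product of $1+\theta t_{0j}^\eta$ over BSs outside the grid square of $0$. As the grid side grows, $F_0\to1$ in probability. Since $F_0\le\Pi_0(\theta)$, dominated convergence lets us choose the side so that $\mathbb E^0F_0^{4b}\le2$.

Apply Hölder's inequality to (10), with four equal exponents. Lemmas 2 and 5 give, for $\theta\ge e$,

$$\log\mathbb E^0\Delta_0^b\le CN\log\theta+\tfrac14\log\mathbb E^0\Pi_0(\theta)^{8b/N}.$$

Suppose $8b/N\le4/\eta$. Jensen's inequality and (6), at moment order $4/\eta$, bound the last term by $C\theta^{2/\eta}/N$. Take $N=\lceil\theta^{1/\eta}/\sqrt{\log\theta}\rceil$. ∎

The powers in this construction have a very wide dynamic range. Theorem 3 should be read as the limit of static design under persistent retransmission.

## VI. Conclusion

For the noiseless Poisson–Voronoi uplink with persistent first-come first-served queues, we determined how the optimal network-wide peak AoI grows with the decoding threshold. Under FPC, its logarithm has order $\theta^{\max\{1/2,2/\eta\}}$ for every compensation factor in $[0,1]$. Unconstrained static powers reduce the exponent to $1/\eta$. The leading constants in Theorem 1, and whether the factor $\sqrt{\log\theta}$ in Theorem 3 is needed, remain open.

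## Appendix A: Proof of Lemma 1

Under $\mathbb P^0$, the BSs are $\Phi\cup\{0\}$ with $\Phi$ a unit Poisson process. Write $\varphi(t)=t^\beta+t^4$.

*Step 1: assign devices to empty squares.* For a half-open dyadic square $Q$, let $s\in2^{\mathbb Z}$ be its side, $\zeta$ its center, and $d=\sup_{v\in Q}|v|$. Call $Q$ *clear* if every BS is at distance at least $2s$ from $\zeta$. A clear square contains no BS.

Almost surely, all sufficiently small dyadic squares containing $u_j$ are clear, and all sufficiently large ones are not. Let $Q_j$ be the largest clear one. By maximality, any two of the $Q_j$ are equal or disjoint.

Suppose $Q_j=Q$. Since $Q$ is clear and its parent is not,

$$|u_j-\zeta|<s<r_j<6s,\qquad 2s\le|x_j-\zeta|\le7s. \tag{13}$$

Also $|u_j|\ge r_j>s$, so $d\le3|u_j|$ and $t_{0j}\le18s/d$. Thus

$$\varphi(Lt_{0j})\le18^4\varphi(Ls/d). \tag{14}$$

*Step 2: convex position.* The open disc with center $u_j$ and radius $r_j$ contains $\zeta$, contains no BS, and has $x_j$ on its boundary. The inversion

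$$\iota(x)=\zeta+s^2\frac{x-\zeta}{|x-\zeta|^2}$$

maps its complement into a closed disc that has $\iota(x_j)$ on its boundary. Hence the points $\iota(x_j)$ with $Q_j=Q$ are in convex position.

Call an $n$-tuple *admissible for $Q$* if its points lie in the annulus $2s\le|x-\zeta|\le7s$ and their images under $\iota$ are in convex position. These images lie in the closure of $Q$, and the Jacobian of the map back to the annulus is at most $7^4$.

By Valtr's formula [13], $n$ independent uniform points in a square are in convex position with probability

$$\left(\binom{2n-2}{n-1}\Big/n!\right)^2\le\frac{16^n}{(n!)^2}.$$

The admissible $n$-tuples therefore have Lebesgue measure at most $(16\cdot7^4s^2)^n/(n!)^2$.

*Step 3: expand the product.* We have

$$\prod_{j\ne0}(1+\varphi(Lt_{0j}))=\sum_I\prod_{j\in I}\varphi(Lt_{0j}),$$

where $I$ runs over the finite subsets of $\Phi$. Grouping the members of $I$ by $Q_j$ yields a finite family $\mathcal Q$ of disjoint empty squares, together with disjoint nonempty admissible sets $I_Q$.

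The squares of $\mathcal Q$ are all empty with probability $\prod_Qe^{-s^2}$, and inserting points cannot increase this probability. Apply (14) and the multivariate Mecke formula [21], which contributes a factor $1/n!$ for each unordered $n$-set. The expectation in the lemma is then at most

$$\sum_{\mathcal Q}\prod_{Q\in\mathcal Q}\omega_Q,\qquad \omega_Q=e^{-s^2}\,\Xi(z_Q),\qquad z_Q=C_0s^2\varphi(Ls/d). \tag{15}$$

Here $C_0$ is absolute, $\Xi(z)=\sum_{n\ge1}z^n/(n!)^3$, and the sum is over all finite disjoint families of dyadic squares, including the empty family. Comparison with exponential series gives

$$1+\Xi(z)\le e^{\min\{z,\,3z^{1/3}\}},\qquad \Xi(z)\le ze^{3z^{1/3}}. \tag{16}$$

*Step 4: sum over families.* We split the squares into three types, using a large constant $C_1\ge1$. The sum (15) is at most the product of the three sums restricted to one type.

*(a) Squares with $d>C_1L$.* Here $z_Q\le C_0s^2\varphi(s)(L/d)^\beta$. Choose $C_1$ so large that this implies $3z_Q^{1/3}\le(1+s^2)/2$. By (16),

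$$\omega_Q\le C\varphi(s)e^{-s^2/2}\int_Q\min\{1,(L/|v|)^\beta\}\,dv.$$

The integral over the whole plane is at most $CL^2$, because $\beta>2$. The factor $\varphi(s)e^{-s^2/2}$ is summable over dyadic $s$. This type contributes at most $\exp\{\sum_Q\omega_Q\}\le e^{CL^2}$.

*(b) Squares with $d\le C_1L$ and $s\ge1$.* Here $z_Q\le Cs^6(L/d)^4$, so

$$\log\omega_Q\le3z_Q^{1/3}\le C\int_Q(L/|v|)^{4/3}\,dv.$$

The squares of one family are disjoint subsets of $B(C_1L)$. Each family therefore has weight at most $e^{CL^2}$. There are at most $CL^2$ squares of this type, and hence at most $2^{CL^2}$ families.

*(c) Squares with $d\le C_1L$ and $s<1$.* Here $z_Q\le Cs^{2+\beta}(L/d)^4$. Fix $\tau$ with $2/(2+\beta)<\tau<1/2$. Then $\tau>1/3$, and (16) gives

$$\log(1+\omega_Q)\le3z_Q^\tau\le Cs^{(2+\beta)\tau-2}\int_Q(L/|v|)^{4\tau}\,dv.$$

The integral over $B(C_1L)$ is at most $CL^2$, because $4\tau<2$. The power of $s$ is positive, so it is summable over dyadic $s<1$. This type contributes at most $\prod_Q(1+\omega_Q)\le e^{CL^2}$. ∎

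## Appendix B: Proof of Lemma 3

Put $R=\sqrt K$ and $w=\delta R/(2K^2)$. For $j=1,\dots,K$, consider the directions within $\pi/(4K)$ of $2\pi j/K$. Let $E_j$ be the points in these directions with radius in $[R,R+w]$. Let $U_j$ be those with radius in $[\delta R/2,\delta R]$. Then

$$|E_j|\ge\frac{\pi\delta}{4K^2},\qquad |U_j|=\frac{3\pi\delta^2}{16}.$$

We require three conditions:

- Each $E_j$ contains exactly one BS, denoted $x_j$.
- The disc $B(2R)$ contains no other BS.
- Each of twelve equal sectors of the annulus $2R<|v|<3R$ contains a BS.

Together they have probability at least $c\,e^{-4\pi K}(\pi\delta/(4K^2))^K$.

On this event, $U_j$ lies in the cell of $x_j$. Indeed, for $u\in U_j$ and $k\ne j$,

$$|u-x_k|^2-|u-x_j|^2\ge2|u|R\Big(\cos\frac\pi{2K}-\cos\frac{3\pi}{2K}\Big)-5Rw\ge\frac{4\delta R^2}{K^2}-5Rw>0,$$

since the difference of cosines is $2\sin(\pi/K)\sin(\pi/(2K))\ge4/K^2$. Moreover, every $x_k$ is at distance between $(1-\delta)R$ and $(1+2\delta)R\le3R/2$ from $u$. All other BSs are at distance at least $7R/4$.

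The cells of $x_1,\dots,x_K$ lie in $B(7R)$. To see this, let $|v|>7R$, and let $x$ be a BS of the annulus in the sector of the direction of $v$. Then

$$|v-x|^2\le|v|^2+9R^2-2\sqrt3\,R|v|<|v|^2+R^2-\tfrac94R|v|\le|v-x_j|^2.$$

By the inequality of arithmetic and geometric means, the product of the $K$ cell areas is at most $(49\pi)^K$. Hence the conditional probability that $u_j\in U_j$ for all $j$ is at least $(3\delta^2/784)^K$.

When this occurs, all $r_j$ and $d_{kj}$ lie in $[(1-\delta)R,(1+2\delta)R]$. Thus $a_{kj}=r_k^{\eta(1-\epsilon)}r_j^{\eta\epsilon}d_{kj}^{-\eta}\ge\nu$. Multiplying the probabilities proves the lemma. ∎

## Appendix C: Proof of Lemma 5

*Step 1: a regularity radius.* Put $\sigma=(\eta-2)/(2\eta)$. Let $\rho_i$ be the least positive integer such that, for all $s\ge\rho_i$, at most $10s^2$ BSs lie within distance $s$ of $x_i$, and each of them has link length at most $s^\sigma$.

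Suppose that each of six equal sectors of the disc of radius $v$ about a BS contains another BS. Then the cell of that BS lies in the disc. This condition fails with probability at most $6e^{-\pi v^2/6}$.

For an integer $n\ge3$, the conditions defining $\rho_0$ hold for all $s\in[n,n+1]$ if $B(n+1)$ contains at most $10n^2$ BSs, all with link length at most $n^\sigma$. By the Poisson Chernoff bound and the Mecke formula, this fails with probability at most $Cn^2e^{-cn^{2\sigma}}$. Summing over $n$ shows that $\rho_0$ has a stretched exponential tail. Hence

$$\|\rho_0\|_p\le(2p)^C\qquad(p\ge1). \tag{17}$$

*Step 2: confinement of $G_i$.* Put

$$R_i=\max\big\{\rho_i,\ (C_2H\vartheta^{1/\eta})^{1/\sigma}\big\},$$

with $C_2$ large and depending only on $\eta$. We show that all BSs of $G_i$ lie within distance $R_i$ of $x_i$. Take $i=0$, $x_0=0$ and $R=R_0$.

For $j\succ k$, (1) and the definitions of the two settings give

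$$\theta a_{kj}\le\vartheta\Big(\frac{2r_k}{|x_j-x_k|}\Big)^\eta\ \text{ in Setting F},\qquad \theta a_{kj}\le\vartheta\Big(\frac{2r_j}{|x_j-x_k|}\Big)^\eta\ \text{ in Setting L}.$$

Let $|x_k|\le R$. If $|x_j|>2R$, then $r_j,r_k\le|x_j|^\sigma$ and $|x_j-x_k|\ge|x_j|/2$. Summing over dyadic annuli, these $j$ contribute to (9) at most

$$4^\eta\vartheta\sum_{|x_j|>2R}|x_j|^{-(\eta+2)/2}\le C\vartheta R^{-\sigma\eta}\le\tfrac12.$$

Put $\lambda_k=r_k$ in Setting F and $\lambda_k=(2R)^\sigma$ in Setting L. The BSs in $B(2R)$ contribute to (9) at most $40R^2\vartheta(2\lambda_k/D)^\eta$. It follows that

$$D_k\le2(80\vartheta R^2)^{1/\eta}\lambda_k.$$

Consider a chain of successive blockers that starts at $0$. In Setting F, the link lengths start at $r_0\le R^\sigma$ and shrink by a factor of at least $\kappa$ at each step. In Setting L, the chain has fewer than $N$ steps. In both cases the $\lambda_k$ along the chain sum to at most $H(2R)^\sigma$.

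Since $2/\eta=1-2\sigma$, the steps up to and including a first exit from $B(R)$ would have total length at most

$$CH\vartheta^{1/\eta}R^{1-\sigma}\le R.$$

No exit is therefore possible.

*Step 3: the marks.* Let $R_k^*=\sup\{R_i:k\in G_i\}$ and $m_k=10(R_k^*)^2$. If $k\in G_i$, then $|G_i|\le10R_i^2\le m_k$. Every such $i$ also satisfies $|x_i-x_k|\le R_k^*$. Since $R_k^*\ge\rho_k$, there are at most $m_k$ such indices $i$.

Finally, mass transport gives

$$\mathbb E^0m_0^p\le10^p\,\mathbb E^0\sum_{i:\,0\in G_i}R_i^{2p}=10^p\,\mathbb E^0\{|G_0|R_0^{2p}\}\le10^{p+1}\,\mathbb E^0R_0^{4p}.$$

Together with (17) and the definition of $R_0$, this yields $\|m_0\|_p\le(2pH(1+\vartheta))^C$. ∎
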